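# A Variational Proof of the Conservation Law for Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Aharoni and Pfister showed that, under memoryless noise, the cross-entropy (CE) between data and model is the area under a curve that involves only the model's marginal posteriors. We derive their theorem from the inequality $1+z\le e^z$. This inequality writes the CE as a minimum of functions that are linear in the channel, so its derivative is the slope of the function attaining the minimum. No posterior derivative has to be computed. One pointwise identity then gives both the local derivative formula and the conservation law, and it gives the latter under weaker regularity assumptions.

## 1 Introduction

An autoregressive model comes with a formula for its own likelihood. A diffusion model comes with a denoiser for each noise level, and a theorem is needed to turn these denoisers into a likelihood. Such theorems were first given for particular kinds of noise, including Gaussian noise [2] and masking [3].

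Aharoni and Pfister [1] found one that covers memoryless noise in general. It extends the generalized extrinsic information transfer (GEXIT) area theorem [4] to a model that differs from the data law. To get the derivative, they factor the model posterior through an extrinsic prior, differentiate its logarithm, and cancel one of the three resulting terms. A separate argument, which relies on a multivariate chain rule for the CE, gives the area. The two surviving terms look unrelated, which suggests a question.

> Is there one elementary fact from which both terms, and the area under them, can be read off?

We begin with $1+z\le e^z$, written as
$$
a+a\log\frac ba=\min_{k\in\mathbb R}\,\{ka+e^{-k}b\},\qquad a,b>0 .
$$
Let $a$ be the joint density of the data and the observation, and choose $b$ so that $\log(b/a)$ is the model's log loss. Data and model share a channel, so $b$ is a fixed multiple of the model's output density. For fixed $k$, the expression in braces is therefore linear in the channel. The slopes of its two summands are the two terms of the theorem.

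The theorem is that of [1]. Our contributions concern its proof:

- **One identity for both statements.** Applied to one symbol, it gives the derivative formula. Applied to the whole word, it gives the conservation law.
- **Less analysis.** No chain rule for the CE along a path is needed. Fubini's theorem gives the law whenever its integral converges absolutely on compact pieces of the path.
- **Short special cases.** In particular, the Gaussian integrand takes one integration by parts.

## 2 Background: Memoryless Channels

### 2.1 Notation

The input alphabet $\mathcal X$ is finite, and the output alphabet $\mathcal Y$ is finite or $\mathbb R^d$. The data law $P_X$ and the model $Q_X$ are distributions on $\mathcal X^n$. Both are sent through the channel $\prod_j W_{t_j}(y_j\mid x_j)$, where each $t_j$ lies in the interior of a parameter set $\mathcal T\subseteq\mathbb R_{\ge0}$. We write $\mathbf t=(t_1,\dots,t_n)$ and $\partial_i=\partial/\partial t_i$. A subscript $-i$ deletes coordinate $i$. Unmarked expectations use the data law, and $\int$ includes summation over discrete variables.

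For $A\subseteq[n]$, put
$$
p_A=P_{X_A,Y}(x_A,y),\qquad q_A=Q_{X_A,Y}(x_A,y),\qquad q=Q_Y(y).
$$
The model's log loss and the conditional CE are
$$
\ell_A=\log\frac{q}{q_A}=-\log Q_{X_A\mid Y}(x_A\mid y),\qquad
F_A(\mathbf t)=\int p_A\ell_A=\mathrm{CE}(P_{X_A\mid Y},Q_{X_A\mid Y}).
$$
A product with $p_A$ is taken to be zero where $p_A=0$. We need only $A=\{i\}$, for which we write $p_i,q_i,\ell_i,F_i$, and $A=[n]$, for which we write $p,\ell,F$.

### 2.2 Channel Scores

The family $\{W_t\}$ always satisfies the smoothness condition (C1) of [1], restated in Appendix A. The channel score and its model posterior mean are
$$
S_i=\partial_i\log W_{t_i}(y_i\mid x_i),\qquad \bar S_i=\mathbb E_Q[S_i\mid Y=y],
$$
with $S_i=0$ where $W_{t_i}(y_i\mid x_i)=0$. Memorylessness has the following consequence.

**(M)** If $i\in A$, then each of $p_A$ and $q_A$ is $W_{t_i}(y_i\mid x_i)$ times a factor free of $t_i$ and $y_i$. So the ratio of any two such densities is free of $t_i$ and $y_i$.

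In particular, since $q=\sum_{x_i}q_i$,
$$
\partial_ip_A=p_AS_i\quad(i\in A),\qquad\qquad \partial_iq=\sum_{x_i}q_iS_i=q\bar S_i. \tag{1}
$$

## 3 Cross-Entropy as a Minimum

We state the pointwise identity first, then the theorem, then three examples.

### 3.1 Variational Formula

**Lemma 3.1 (Variational formula).** *At a point where $p_A,q_A>0$, let $c=p_A/q_A$. Then*
$$
p_A(1+\ell_A)=\min_{k\in\mathbb R}\,\{k\,p_A+e^{-k}c\,q\}, \tag{2}
$$
*and, for every $i\in A$,*
$$
\partial_i\big[p_A(1+\ell_A)\big]=p_A\,(S_i\ell_A+\bar S_i). \tag{3}
$$

The proof is in Appendix A.1.

Formula (2) has a statistical meaning. Suppose $P_X\ll Q_X$ and take $A=[n]$, so that $c=P_X/Q_X$ on the support of $Q_X$. Setting $k=-\log\pi(x\mid y)$ and integrating gives
$$
1+F=\min_\pi\ \mathbb E_Q\Big[-c(X)\log\pi(X\mid Y)+\sum_u c(u)\,\pi(u\mid Y)\Big].
$$
Thus the mismatched CE, plus one, is the Bayes risk of a *matched* problem under $Q_X$ with a weighted loss. The model posterior is the optimal decision in that problem, so its change has no first-order effect.

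### 3.2 Mismatched GEXIT Formula

Put $g_i=S_i\ell_i+\bar S_i$. It depends on the model only through the marginal posterior $Q_{X_i\mid Y}$. The domination condition (C2) below is that of [1] and is restated in Appendix A.

**Theorem 3.2 (Mismatched GEXIT derivative and conservation law).**

*(a) If $F_i(\mathbf t)<\infty$ and (C2) holds for coordinate $i$ at $\mathbf t$, then*
$$
\partial_i\,\mathrm{CE}(P_{X_i\mid Y},Q_{X_i\mid Y})
=\mathbb E[g_i]
=\mathbb E\big[-S_i\log Q_{X_i\mid Y}(X_i\mid Y)+\mathbb E_Q[S_i\mid Y]\big]. \tag{4}
$$

*(b) Let $P_X\ll Q_X$, and let $\gamma\colon(0,1)\to\operatorname{int}(\mathcal T)^n$ be continuously differentiable. Suppose that*
$$
\int_\alpha^\beta\sum_i|\gamma_i'(\tau)|\;\mathbb E|g_i|\,d\tau<\infty\qquad\text{for all }0<\alpha<\beta<1, \tag{5}
$$
*where expectations are taken at $\mathbf t=\gamma(\tau)$. If $F(\gamma(\tau))$ tends to $0$ as $\tau\downarrow0$ and to $\mathrm{CE}(P_X,Q_X)$ as $\tau\uparrow1$, then*
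$$
\mathrm{CE}(P_X,Q_X)=\int_0^1\sum_i\gamma_i'(\tau)\;\mathbb E[g_i]\,d\tau, \tag{6}
$$
*where the integral is the limit of $\int_\alpha^\beta$.*

The proof is in Appendix A.2.

Part (a) is Theorem 3.1 of [1], and part (b) contains their conservation law. Their proof of that law [1, Appendix A.4] assumes $P_X\ll Q_X$, the same endpoint limits, and that the envelopes in (C2) are uniform near compact pieces of the path. Uniform envelopes give (5), by the bound (7) below. Part (a) then identifies the integrand in (6) with their $\sum_i\gamma_i'\,\partial_iF_i$.

The main text of [1] invokes (C2) without mentioning uniformity. That reading is also covered, because the families considered there are *degraded*: for $t'>t$, the channel $W_{t'}$ is $W_t$ followed by another channel.

**Proposition 3.3 (Uniformity is unnecessary).** *Suppose that $P_X\ll Q_X$, the family is degraded, and (C2) holds for every coordinate at every interior point. Then (5) holds for every continuously differentiable path.*

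This supplement is proved in Appendix A.3. The proof of Theorem 3.2 does not use it.

### 3.3 Special Cases

The three examples of [1] follow from part (b).

**Proposition 3.4 (Masked, uniform and Gaussian noise).** *Let $P_X\ll Q_X$. For each family below, (6) holds on the diagonal path $t_1=\dots=t_n$.*

***Masked noise.*** *If $X_i$ is erased with probability $t_i$, then*
$$
\mathbb E[g_i]=\mathrm{CE}(P_{X_i\mid Y_{-i}},Q_{X_i\mid Y_{-i}}).
$$

***Uniform noise.*** *If $X_i$ is replaced by a uniform symbol with probability $t_i$, put $\kappa=1-1/|\mathcal X|$ and $a_i=1-\kappa t_i$. Then*
$$
\mathbb E[g_i]=\kappa\left(\mathbb E[\ell_i\mid Y_i\ne X_i]-\mathbb E[\ell_i\mid Y_i=X_i]+\frac{1-\mathbb E[Q_{X_i\mid Y}(Y_i\mid Y)]/a_i}{1-a_i}\right).
$$

***Gaussian noise.*** *Let $Y_i=f(X_i)+\rho^{-1/2}Z_i$, with $f\colon\mathcal X\to\mathbb R^d$ injective and the $Z_i$ independent standard Gaussian vectors. With $m_i=\mathbb E_Q[f(X_i)\mid Y]$, the law (6) reads*
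$$
\mathrm{CE}(P_X,Q_X)=\frac12\int_0^\infty\sum_i\mathbb E\|f(X_i)-m_i\|^2\,d\rho .
$$

The calculations are in Appendix A.4.

## 4 Limitations

The proof in [1] is already elementary, so the saving is in the number of steps and in the analysis needed along the path. Identity (3) can also be checked by direct differentiation; (2) produces it without that computation. Part (a) keeps hypothesis (C2). As in [1], the input alphabet is finite and the marginal posteriors must come from one joint law $Q_X$. We make no claim about learned denoisers that lack this consistency.

## 5 Related Work

The closest work is [1], whose argument is adapted to conditional masking in [5]. The matched case is due to Méasson, Montanari, Richardson and Urbanke [4]. Palomar and Verdú [6] also express derivatives of mutual information through marginal posteriors for general channels. The cancellation (8) below is the locality argument of [4], written with scores. Mismatched identities for particular channels include Verdú's for Gaussian noise [7] and that of Gorle and Weissman for Poissonized discrete channels [8].

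Our tools are classical. Formula (2) is the convex duality behind the variational bound on relative entropy of Nguyen, Wainwright and Jordan [9]. The weighted loss in Section 3.1 is, up to a term free of $\pi$, Pelenis's penalized weighted likelihood score; see [10]. Freezing a minimizer before differentiating is the envelope principle [11]. The second equation in (1) is Fisher's identity. The Gaussian integration by parts is the usual de Bruijn-type calculation, as in [12]. What we add is the use of (2) to prove both parts of the mismatched GEXIT theorem.

## 6 Conclusion

When data and model share a channel, the conditional CE is a minimum of affine functions of that channel. The mismatched GEXIT integrand is the slope of the function attaining the minimum. For memoryless noise, this slope involves only marginal posteriors, and integrating it gives the conservation law.

## A Deferred Proofs

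**Regularity conditions.** These are the hypotheses of [1]. Pointwise statements are meant outside a null set of outputs.

- **(C1)** Near each interior parameter, $t\mapsto W_t(y\mid x)$ is differentiable and $|\partial_tW_t(y\mid x)|\le M(y)$ for an integrable $M$.
- **(C2)** As $t_i$ varies near its given value, with $\mathbf t_{-i}$ fixed, $q_i>0$ wherever $p_i>0$. Moreover, $\partial_i(p_i\ell_i)$ exists and is bounded in absolute value by an integrable $B_i(x_i,y)$.

By (C1), $W_t(y\mid x)$ is locally Lipschitz in $t$, and $\int\partial_tW_t(y\mid x)\,dy=0$. We use *Fermat's rule*: a nonnegative differentiable function has derivative zero wherever it vanishes. For example, it shows that $\partial_iW_{t_i}=W_{t_i}S_i$ holds off the support too, as (1) requires.

### A.1 Proof of Lemma 3.1

Since $cq=p_Ae^{\ell_A}$, the expression in braces equals $p_A(k+e^{\ell_A-k})$. This is at least $p_A(1+\ell_A)$, with equality at $k=\ell_A$, which proves (2).

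Freeze $k$ at this value and vary $t_i$. By (M), $c$ stays constant. By Fermat's rule applied to their difference, $p_A(1+\ell_A)$ and the expression in braces have the same derivative at the starting point. Using (1) and $e^{-k}cq=p_A$, this derivative is
$$
k\,\partial_ip_A+e^{-k}c\,\partial_iq=p_A(S_i\ell_A+\bar S_i).\qquad\blacksquare
$$

### A.2 Proof of Theorem 3.2

**(a)** We have $\partial_i[p_i(1+\ell_i)]=p_ig_i$, by (3) where $p_i>0$ and by Fermat's rule where $p_i=0$. This derivative is dominated by $B_i+M(y_i)P_{X_i,Y_{-i}}$, which is integrable. Differentiating $1+F_i=\int p_i(1+\ell_i)$ under the integral gives (4). The same domination gives
$$
\mathbb E|g_i|\le\|B_i\|_1+\|M\|_1 . \tag{7}
$$

**(b)** By (3) with $A=[n]$, wherever $p>0$ along the path,
$$
\frac{d}{d\tau}\big[p(1+\ell)\big]=p\sum_i\gamma_i'\,(g_i+S_ir_i),\qquad r_i=\ell-\ell_i=\log\frac{q_i}{q_{[n]}}\in[0,\ell].
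$$
By (M), $r_i$ is a function of $(X,Y_{-i})$. Given these variables, $S_i$ has mean zero and absolute mean at most $\|M\|_1$. Also $F\le\mathrm{CE}(P_X,Q_X)$, as we see by taking $k=-\log Q_X(x)$ in (2) and integrating. Hence
$$
\mathbb E|S_ir_i|\le\|M\|_1\,\mathrm{CE}(P_X,Q_X),\qquad \mathbb E[S_ir_i]=0. \tag{8}
$$

By (5) and (8), the displayed derivative is integrable over $[\alpha,\beta]\times\mathcal X^n\times\mathcal Y^n$. For almost every $(x,y)$, its integral over $[\alpha,\beta]$ is the increment of $p(1+\ell)$. Indeed, the fundamental theorem of calculus applies on each interval where $p>0$, and zeros of $p$ contribute no boundary term because $p(1+\ell)=p+p\log(cq/p)$ tends to $0$ with $p$. Fubini's theorem and (8) now give
$$
F(\gamma(\beta))-F(\gamma(\alpha))=\int_\alpha^\beta\sum_i\gamma_i'\;\mathbb E[g_i]\,d\tau .
$$
Let $\alpha\downarrow0$ and $\beta\uparrow1$. $\blacksquare$

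This completes the proof of the main theorem. The remaining subsections prove the two supplements.

### A.3 Proof of Proposition 3.3

It suffices to show that $\mathbb E|g_i|$ is locally bounded in $\mathbf t$. Let $K$ be the maximum of $P_X/Q_X$ on the support of $Q_X$. Then $\mathbb E|\bar S_i|\le K\,\mathbb E_Q|S_i|\le K\|M\|_1$. Since $g_i=S_i\ell-S_ir_i+\bar S_i$, it follows from (8) that $\mathbb E|g_i|$ and $J(\mathbf t)=\mathbb E[|S_i|\ell]$ differ by a locally bounded amount.

Bayes' rule gives
$$
\mathbb E[\ell\mid X=x,Y_i=y_i]=-\log Q_{X\mid Y_i}(x\mid y_i)-D\big(P_{Y_{-i}\mid X=x}\,\big\|\,Q_{Y_{-i}\mid Y_i=y_i}\big).
$$
Increasing $t_j$, for $j\ne i$, passes both arguments of the relative entropy $D$ through the same channel. By the data-processing inequality, this cannot increase $D$. So $J$ is nondecreasing in each such $t_j$.

Given $\mathbf t$, choose interior values $u_j>t_j$ for $j\ne i$. For $\mathbf s$ near $\mathbf t$ we have $J(\mathbf s)\le J(s_i,\mathbf u_{-i})$. The right side is bounded for $s_i$ near $t_i$, by (7) with the envelope that (C2) provides at $(t_i,\mathbf u_{-i})$. $\blacksquare$

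### A.4 Proof of Proposition 3.4

For the two discrete channels, the supports are constant in the interior, so $\mathbb E|g_i|$ is continuous there and (5) holds. The finite sum $F=\sum p\log(cq/p)$ is continuous on $[0,1]^n$, which gives the endpoint limits.

**Masked noise.** The score is $1/t_i$ on an erasure and $-1/(1-t_i)$ otherwise. It is determined by $Y_i$, so $\bar S_i=S_i$ has mean zero. The loss $\ell_i$ vanishes unless $X_i$ is erased. Hence $\mathbb E[g_i]=\mathbb E[\ell_i\mid X_i\text{ erased}]$, which is the stated CE.

**Uniform noise.** The score is $-\kappa/a_i$ on the event $Y_i=X_i$, which has probability $a_i$, and $\kappa/(1-a_i)$ otherwise. So $\mathbb E[S_i\ell_i]$ gives the first two terms. With $\eta=Q_{X_i\mid Y}(Y_i\mid Y)$, the third comes from
$$
\bar S_i=\frac{\kappa(1-\eta)}{1-a_i}-\frac{\kappa\eta}{a_i}=\kappa\,\frac{1-\eta/a_i}{1-a_i}.
$$

**Gaussian noise.** Use the variance $t=1/\rho$ as the parameter, with path $t=\tau/(1-\tau)$. Locally uniformly in $t$, the losses grow at most linearly in $y$ and the scores at most quadratically. This gives (5) and removes the boundary terms below.

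Let $\nabla$ and $\Delta$ act on $y_i$. Both $p_i$ and $q$ satisfy the heat equation $\partial_i=\frac12\Delta$. Also $c=p_i/q_i$ is free of $y_i$, and $cq=p_ie^{\ell_i}$. Integrating the slope from Appendix A.1 by parts gives
$$
\begin{aligned}
\mathbb E[g_i]&=\frac12\int\big[\ell_i\,\Delta p_i+e^{-\ell_i}\Delta(p_ie^{\ell_i})\big]\\
&=\frac12\int\nabla\ell_i\cdot\big[-\nabla p_i+e^{-\ell_i}\nabla(p_ie^{\ell_i})\big]
=\frac12\,\mathbb E\|\nabla\ell_i\|^2 .
\end{aligned}
$$
Here $\nabla\ell_i=\nabla\log q-\nabla\log q_i=\rho\,(m_i-f(x_i))$. Substituting $|dt|=d\rho/\rho^2$ in (6) gives the stated formula.

It remains to check the endpoints. Put $\delta(x,x')=\sum_j\|f(x_j)-f(x'_j)\|^2$. As $t\to\infty$, convexity of relative entropy gives
$$
0\le\mathrm{CE}(P_X,Q_X)-F=\sum_xP_X(x)\,D(P_{Y\mid X=x}\,\|\,Q_Y)\le\frac{\max\delta}{2t}\longrightarrow0 .
$$
As $t\to0$, the inequality $\log(1+\sum z_j)\le\sum\sqrt{z_j}$ for $z_j\ge0$, together with the injectivity of $f$, gives
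$$
0\le\mathbb E[\ell\mid X=x]\le\sum_{x'\ne x}\sqrt{\frac{Q_X(x')}{Q_X(x)}}\;e^{-\delta(x,x')/(8t)}\longrightarrow0
$$
for every $x$ with $P_X(x)>0$. $\blacksquare$
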